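# Fictitious play beats the price of anarchy in submodular robot teams: its exact efficiency as a function of the prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play is used to let a team of robots agree on a joint action, but its convergence theorems promise only some Nash equilibrium. When the team reward is monotone and submodular, an equilibrium can lose half of the optimum. When the reward is non-negative and submodular, it can lose almost everything. We determine exactly how good the equilibria selected by fictitious play are. Let $\theta$ be the prior probability that each robot stays idle. As the weight $W$ of the prior grows, the worst-case efficiency in these two classes tends to

$$1-2^{\theta-1}e^{-\theta}\qquad\text{and}\qquad \theta(1-\ln 2).$$

In particular, unmodified fictitious play started from the belief that nobody acts attains $1-1/e$ for monotone rewards. No polynomial-time algorithm guarantees a larger constant unless P = NP. The error is at most $4/W$ for every team size if the robots take turns, and at most $10n/W$ if $n$ robots move simultaneously. With turns, the actions settle on a pure equilibrium in almost every game. In contrast, a forecaster that treats all unobserved actions alike cannot guarantee more than one half.

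**Keywords:** Robot team coordination; Fictitious play; Equilibrium selection; Submodular functions; Price of anarchy

## 1. Introduction

Sensor scheduling, patrolling and target assignment all ask a team of robots to choose one action each so that a common reward is large. These rewards usually have diminishing returns: a robot adds less when others already cover its target. A standard approach is to pay each robot its marginal contribution, which gives a potential game, and to let the team negotiate by a learning rule [1, 2].

The quality of the outcome is normally bounded through the price of anarchy, that is, the efficiency of the worst equilibrium. For monotone submodular rewards this is $1/2$ [3], whereas a central planner can secure $1-1/e$ in polynomial time [4]. Starting best-response dynamics from the empty allocation does not improve on the price of anarchy [5]. The gap has been closed by redesigning the utilities or the potential [6, 7], or by replacing learning with a distributed version of the planner's algorithm [8].

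Fictitious play [9] is the oldest of the learning rules, and it has long served as an optimisation heuristic [10]. Its beliefs approach the set of equilibria in every common-reward game [11]. Smyrnakis and Veres [12] proposed a variant for robot teams based on extended Kalman filters (EKF). In their patrolling experiments it performed about as well as a centralised optimiser, although their analysis concerns only convergence to some equilibrium. This leaves the question that matters to the designer: *how good is the equilibrium that the team learns?*

We answer it for fictitious play by connecting two ingredients that are separate in [12]. One is the idle reference action, which is used there to define utilities. The other is the prior of the filter. If the prior gives each robot probability at least $\theta$ of being idle, and is forgotten slowly, the worst-case efficiency is as follows.

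| Submodular reward | Worst equilibrium | Fictitious play | Case $\theta=1$ |
|---|---|---|---|
| monotone | $1/2$ | $1-2^{\theta-1}e^{-\theta}$ | $1-1/e$ |
| non-negative | $0$ | $\theta(1-\ln2)$ | $1-\ln 2$ |

Both formulas are exact for every $\theta\in[0,1]$. Neither the utilities nor the learning rule is changed. To our knowledge, no guarantee above the price of anarchy was known for fictitious play in either class.

Several ideas come from submodular optimisation. The comparison of marginal contributions with the optimum is that of the continuous greedy algorithm [4] and its non-monotone version [13]. Updating one coordinate at a time to permit large steps appears in [14], and following a local optimum while noise is withdrawn appears in [15]. Continuous greedy only adds probability mass and stops at a fixed time. Fictitious play also removes mass and runs to equilibrium, and in its simultaneous form it is the ordinary Frank–Wolfe recursion. The guarantees we know for that recursion are $1/2$ at stationary points of monotone rewards [16] and $\theta/4$ for non-monotone rewards [17, 18]. Dynamics that beat the price of anarchy in other games, through advice or on average over initial conditions, are studied in [19, 20].

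Sections 2 and 3 describe the games and the negotiation. Section 4 defines the learning process, and Section 5 proves the guarantees. Section 6 discusses the choice of parameters. Section 7 constructs the matching worst cases, and Section 8 concludes.

## 2. Game theoretical definitions

There are $n$ robots. Robot $i$ has a finite set $S^i$ of working actions and an idle action $0$. The sets $S^i$ are disjoint, with union $A$. A joint action $s=(s^1,\dots,s^n)$ is identified with the set of its working actions. All robots receive $r(s)$, where $r:2^A\to[0,\infty)$. Except in Section 7, we scale $r$ so that the best joint action has reward $1$.

A mixed strategy of robot $i$ is a vector $\sigma^i\ge0$ indexed by $S^i$, with total mass $|\sigma^i|\le1$. The remaining probability belongs to the idle action. We write $e_a$ for the unit vector of action $a$, and $e_0=0$. The expected reward when the robots randomise independently is $F(\sigma)\in[0,1]$.

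### 2.1. Best response and Nash equilibrium

The expected marginal contribution, or wonderful life utility [1], of $a\in S^i$ is

$$g_a(\sigma)=F(a,\sigma^{-i})-F(0,\sigma^{-i}).$$

The vector $g^i=(g_a)_{a\in S^i}$ does not depend on $\sigma^i$, and

$$F(\sigma)=F(0,\sigma^{-i})+\langle g^i(\sigma),\sigma^i\rangle. \tag{1}$$

A best response of robot $i$ is an action, possibly idle, whose contribution equals

$$G^i(\sigma)=\max\Big\{0,\ \max_{a\in S^i}g_a(\sigma)\Big\}.$$

The profile $\sigma$ is a Nash equilibrium if $G^i(\sigma)=\langle g^i(\sigma),\sigma^i\rangle$ for all $i$. A game has *no ties* if distinct joint actions have distinct rewards.

### 2.2. Optimisation tasks as submodular games

Write $r(a\mid X)=r(X\cup\{a\})-r(X)$. We assume throughout that $r$ is *submodular*: $r(a\mid X)\ge r(a\mid Y)$ whenever $X\subseteq Y$ and $a\notin Y$. It is *monotone* if also $r(a\mid X)\ge0$ for all $a$ and $X$. We use two standard facts.

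**(S1)** If $\sigma\le\sigma'$ coordinatewise, then $g_a(\sigma)\ge g_a(\sigma')$ for all $a$.

This follows by coupling the two random joint actions so that the first is contained in the second.

**(S2)** Let $X$ be a fixed set. Suppose a random set $Y$ contains each element of $X$ with probability at least $1-p$, and each other element with probability at most $q$. Then $\mathbb E\,r(Y)\ge(1-p-q)\,r(X)$.

Indeed, the Lovász extension of a submodular function is convex [21], so Jensen's inequality gives

$$\mathbb E\,r(Y)\ge\int_0^1 r\big(\{a:\Pr(a\in Y)>\lambda\}\big)\,d\lambda.$$

The integrand is non-negative, and it equals $r(X)$ for $q\le\lambda<1-p$.

## 3. Robot team cooperation

### 3.1. Negotiation cycle

In each round $t=1,2,\dots$ every robot announces an action $s^i_t$. The team holds a common belief about each robot $i$, which changes from $\sigma^i_{t-1}$ to $\sigma^i_t$ after that robot's announcement. Robot $i$ announces a best response to its current *view* $\sigma_{t,i}$, with ties broken arbitrarily. We consider two protocols.

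- **Simultaneous play:** $\sigma_{t,i}=\sigma_{t-1}$.
- **Play in turns:** $\sigma_{t,i}=(\sigma_t^1,\dots,\sigma_t^{i-1},\sigma_{t-1}^i,\dots,\sigma_{t-1}^n)$.

The first is the textbook protocol. The second is the $n$-player form of Brown's original process [9, 22].

### 3.2. Example

In the sensor network of [12], an event $k$ has value $c_k\ge 0$ and action $a$ detects it with probability $p_{ak}$. The reward

$$r(X)=\sum_k c_k\Big(1-\prod_{a\in X}(1-p_{ak})\Big)$$

is monotone and submodular. For $a\in S^i$,

$$g_a(\sigma)=\sum_k c_k\,p_{ak}\prod_{j\ne i}\Big(1-\sum_{a'\in S^j}\sigma^j_{a'}p_{a'k}\Big).$$

Best responses are therefore cheap to compute, and robots with no event in common can take their turns together.

Maximum coverage is a special case of this task. Hence approximating its optimum within any constant above $1-1/e$ is NP-hard [23]. Subtracting travel costs preserves submodularity but not monotonicity. Our second class covers such rewards when they remain non-negative on $2^A$.

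## 4. The learning process

### 4.1. Fictitious play

Beliefs start from a prior $\sigma_0$ and are updated with gains $\gamma_t\in(0,1]$:

$$\sigma^i_t=(1-\gamma_t)\sigma^i_{t-1}+\gamma_t e_{s^i_t}. \tag{2}$$

*Classical* fictitious play with prior weight $W>1$ has $\gamma_t=1/(W+t)$. The prior is *$\theta$-idle* if $|\sigma_0^i|\le1-\theta$ for every $i$. Nothing else is assumed about it.

We measure time by how much of the prior has been forgotten. Put

$$\pi_t=\prod_{\tau\le t}(1-\gamma_\tau),\qquad w_t=1-\pi_t,\qquad \delta_t=w_t-w_{t-1}=\gamma_t\pi_{t-1}.$$

By (2),

$$\sigma^i_t=\pi_t\sigma^i_0+y^i_t,\qquad\text{where } y^i_t\ge0\text{ and } |y^i_t|\le w_t. \tag{3}$$

For $\eta\in(0,1)$, let $T$ be the first round with $\pi_T\le\eta$. The gains are *$\eta$-patient* if $T$ is finite and $\gamma_t\le\eta$ for all $t\le T$. Classical gains are $(1/W)$-patient, with $T\le\lceil W^2\rceil$.

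### 4.2. Fictitious play with a Kalman filter

Suppose each strategy is modelled as a random walk with covariance $\xi I$, and that $e_{s^i_t}$ is a measurement of it with noise covariance $Z_tI$. The linear Kalman filter with initial covariance $V_0I$ is then (2), with

$$\gamma_t=\frac{V_{t-1}+\xi}{V_{t-1}+\xi+Z_t},\qquad V_t=(1-\gamma_t)(V_{t-1}+\xi)=\gamma_tZ_t. \tag{4}$$

The classical gains correspond to $\xi=0$, $Z_t=1$ and $V_0=1/W$. Section 6 treats the schedule $Z_t=1/t$ of [12].

## 5. The main results

The two classes of rewards are handled together through the following notation:

$$
\begin{array}{lll}
\text{monotone:}& b(w)=1,& \rho(\theta)=1-2^{\theta-1}e^{-\theta};\\[2pt]
\text{non-negative:}& b(w)=\theta(1-w),& \rho(\theta)=\theta(1-\ln2).
\end{array}
$$

Three sums describe round $t$:

$$G_t=\sum_iG^i(\sigma_{t,i}),\qquad P_t=\sum_i\langle g^i(\sigma_{t,i}),\sigma_0^i\rangle,\qquad D_t=G_t-\sum_i\langle g^i(\sigma_{t,i}),\sigma^i_{t-1}\rangle\ge0.$$

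They are the contribution of the best responses, the contribution of the prior, and the total advantage of the best responses over the current beliefs. Let $\varphi(\lambda)=F(\lambda\sigma_0)$. This function is concave on $[0,1]$ by (1) and (S1).

**Proposition 1.** *Let the prior be $\theta$-idle. Under either protocol, in every round with $\delta_t>0$:*

*(a) $D_t\ge\pi_{t-1}(G_t-P_t)$.*

*(b) $P_t\le(1-\theta)G_t$ and $P_t\le\big(\varphi(\pi_{t-1})-\varphi(\pi_t)\big)/\delta_t$.*

*(c) $G_t\ge b(w_t)-F(\sigma_t)-\gamma_t$.*

*Moreover, in every round and from any beliefs:*

*(d) The increment $F(\sigma_t)-F(\sigma_{t-1})$ equals $\gamma_tD_t$ under play in turns. It is at least $\gamma_t(1-n\gamma_t)D_t-2n\gamma_t^2$ under simultaneous play.*

*Proof.* See Appendix A. ∎

Part (a) says that forgetting old announcements costs nothing, because they are replaced by best responses. Only forgetting the prior has a price, and part (b) bounds that price in two ways.

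Good beliefs do not by themselves imply good actions, since robots may keep switching together. We say that play *settles* if some strict pure equilibrium is announced in every round from some point on.

**Proposition 2.** *Play settles, from every prior, in each of the following cases.*

*(a) Play is in turns with classical gains, and the table of rewards of joint actions lies outside a fixed set of Lebesgue measure zero.*

*(b) Play is in turns, $\gamma_t\to1$, and the game has no ties.*

*(c) Play is simultaneous and the game has no ties. From some fixed round on, the gain applied to each robot's announcement is drawn independently, equal to $1$ with probability $1/(W+t)$ and to $0$ otherwise. Here play settles almost surely.*

*Proof.* See Appendix B. ∎

For two players, part (a) follows from a theorem of Berger [22]. For the continuous-time process, an analogue holds from almost every prior [24]. Part (c) uses the idea of [12] that a random gain can break simultaneous switching.

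The exceptional set in (a) is also negligible within each of our two classes. Each class is a convex cone with non-empty interior, since $r(X)=2-2^{-|X|}$ satisfies the non-trivial defining inequalities strictly.

The next proposition produces the two curves.

**Proposition 3.** *Let $\ln2\le\omega\le1$, and let $u$ be absolutely continuous and non-decreasing on $[0,\omega]$. Let $p$ be non-decreasing on $[0,1]$ with $\int_0^1p\le u(0)$. Let $\zeta\ge0$ satisfy $\int_0^\omega\zeta\le\varepsilon$. Suppose that almost everywhere*

$$u'\ge b-u-p-\zeta\qquad\text{and}\qquad u'\ge\theta(b-u)-\zeta. \tag{5}$$

*Then $u(\omega)\ge\rho(\theta)-\varepsilon-(1-\omega)$.*

*Proof.* Since $p$ is non-decreasing and $\ln(1+v)\le v$,

$$\int_0^{\ln2}e^wp(w)\,dw=\int_0^1p(\ln(1+v))\,dv\le\int_0^1p(v)\,dv\le u(0).$$

Multiply the first inequality of (5) by $e^w$ and integrate over $[0,\ln2]$. The term in $p$ is absorbed by $u(0)$, so

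$$u(\ln2)\ge\frac12\int_0^{\ln2}e^wb(w)\,dw-\int_0^{\ln2}\zeta. \tag{6}$$

If $b(w)=\theta(1-w)$, the first term on the right is $\theta(1-\ln2)$. The claim follows because $u$ is non-decreasing.

If $b=1$, that term is $1/2$. The second inequality of (5) gives $\big(e^{\theta w}(1-u)\big)'\le e^{\theta w}\zeta$. Integrating over $[\ln2,\omega]$ and using (6),

$$1-u(\omega)\le\tfrac12e^{-\theta(\omega-\ln2)}+\varepsilon\le\tfrac12e^{-\theta(1-\ln2)}+(1-\omega)+\varepsilon.$$

The first term on the right is $1-\rho(\theta)$. ∎

In the monotone case there are thus two stages. Whatever the prior, the team reaches $1/2$ by the time a fraction $\ln2$ of it has been forgotten. The idle mass that remains, at least $\theta(1-\ln2)$, then reduces the loss exponentially.

**Theorem 1.** *Let the prior be $\theta$-idle and the gains $\eta$-patient.*

*(a) Under play in turns, $F(\sigma_t)\ge\rho(\theta)-4\eta$ for all $t\ge T$.*

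*(b) Under simultaneous play, if also $\gamma_t\le\eta$ for all $t$ and $\sum_t\gamma_t^2\le\eta$, then $F(\sigma_t)\ge\rho(\theta)-10n\eta$ for all $t\ge T$.*

*Proof.* (a) We may assume $\eta\le1/4$, so that $\omega=w_T\ge1-\eta>\ln2$.

Interpolate the convex function $w\mapsto-\varphi(1-w)$ linearly between the nodes $w_0,\dots,w_T,1$, and let $p$ be the slope of the interpolant. Then $p$ is non-decreasing, and

$$\int_0^1p=\varphi(1)-\varphi(0)\le F(\sigma_0).$$

By Proposition 1(b), $P_t\le p$ on $(w_{t-1},w_t)$.

Let $u$ be the piecewise linear function with $u(w_t)=u_t:=F(\sigma_t)$ for $t\le T$. The whole sequence $u_t$ is non-decreasing by Proposition 1(d). On $(w_{t-1},w_t)$, parts (d), (a) and (b) give

$$u'\ge G_t-P_t\ge\max\{G_t-p,\ \theta G_t\}.$$

Since $b$ is $1$-Lipschitz and $\delta_t\le\gamma_t\le\eta$, part (c) gives, on the same interval,

$$G_t\ge b(w)-u(w)-\zeta(w),\qquad\text{where } \zeta=2\eta+u_t-u_{t-1}. \tag{7}$$

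Hence (5) holds, and

$$\int_0^\omega\zeta\le2\eta+\eta\sum_{t\le T}(u_t-u_{t-1})\le3\eta.$$

Proposition 3 yields $u_T\ge\rho(\theta)-4\eta$. Later values of $u_t$ are at least as large.

(b) We may assume $n\eta\le1/10$. Keep $p$ as above, but set

$$u_t=F(\sigma_t)+2n\sum_{\tau\le t}\gamma_\tau^2.$$

By Proposition 1(d) this sequence is non-decreasing, and it lies in $[0,6/5]$. Its interpolant satisfies $u'\ge(1-n\eta)(G_t-P_t)$, and therefore $u'\ge G_t-P_t-2n\eta\,u'$.

Inequality (7) remains valid because $u_t\ge F(\sigma_t)$. So (5) holds with

$$\zeta=2\eta+u_t-u_{t-1}+2n\eta\,u',\qquad \int_0^\omega\zeta\le2\eta+\tfrac65\eta+\tfrac{12}5n\eta\le6n\eta.$$

Proposition 3 gives $u_T\ge\rho(\theta)-7n\eta$. Finally, $F(\sigma_t)\ge u_t-2n\eta\ge u_T-2n\eta$ for $t\ge T$. ∎

**Theorem 2.** *Consider classical fictitious play from a $\theta$-idle prior of weight $W$.*

*(a) Under play in turns, every limit point of the beliefs is a Nash equilibrium with reward at least $\rho(\theta)-4/W$. In almost every game, play settles on a pure equilibrium that satisfies this bound.*

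*(b) Under simultaneous play, every limit point of the beliefs is a Nash equilibrium with reward at least $\rho(\theta)-10n/W$.*

*(c) Suppose play is simultaneous, the game has no ties, and after round $\lceil W^2\rceil$ the gains are randomised as in Proposition 2(c). Then play settles almost surely, on a pure equilibrium with expected reward at least $\rho(\theta)-12n/W$.*

*Proof.* Classical gains satisfy all the hypotheses of Theorem 1 with $\eta=1/W$. Limit points are equilibria by [11] for simultaneous play, and by Appendix B.1 for play in turns. If play settles on $s$, then $\sigma_t\to s$. Together with Proposition 2(a), this proves (a) and (b).

For (c), $F$ is affine in each robot's strategy and the random gains are independent. The conditional expectation of $F(\sigma_t)$ is therefore the value obtained with the mean gain $1/(W+t)$. By Proposition 1(d), the expected loss after round $\lceil W^2\rceil$ is at most $2n\sum_t(W+t)^{-2}\le2n/W$. Proposition 2(c) and bounded convergence complete the proof. ∎

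## 6. Parameter selection

**The prior.** Both curves increase with $\theta$, so the best guarantee comes from $\sigma_0=0$. This prior requires no knowledge of the task.

**A fixed negotiation time.** Let the robots play in turns with constant gain $\eta$ for $\lceil\eta^{-1}\ln\eta^{-1}\rceil$ rounds, and then for one round with gain $1$. The final beliefs are the last announcements. By Theorem 1(a), this joint action has reward at least $\rho(\theta)-4\eta$, whether or not the game has ties. For the task of Section 3.2 the procedure runs in polynomial time, so with $\theta=1$ it approaches the hardness threshold of [23].

**The Kalman schedule.** Take $Z_t=1/t$ as in [12], with $V_0=0$ and $\xi>0$. Induction in (4) gives $\pi_t\xi t\le V_t\le\xi t$. Since $\gamma_t=tV_t$,

$$\gamma_t\le\xi t^2,\qquad \frac1{\pi_t}-\frac1{\pi_{t-1}}=\frac{\gamma_t}{\pi_t}\ge\xi t^2.$$

Thus $1/\pi_t\ge\xi t^3/3$ and $T\le1+(3/(\xi\eta))^{1/3}$. For fixed $\eta$ we have $\xi T^2\to0$ as $\xi\to0$, so the gains are $\eta$-patient when $\xi$ is small. Also $\gamma_t\ge\xi/(\xi+1/t)\to1$.

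Theorem 1(a) and Proposition 2(b) therefore both apply. In every game without ties, play in turns with this filter settles on a pure equilibrium with reward at least $\rho(\theta)-4\eta$.

## 7. Worst-case scenarios

We now show that neither curve can be raised at any point.

**Theorem 3.** *For each class of rewards, each $\theta\in[0,1]$ and each $\varepsilon>0$, there are a game and a $\theta$-idle prior with the following property. Under both protocols and for all gains, the same strict equilibrium is announced in every round, and its reward is at most $\rho(\theta)+2\varepsilon$ times the optimum.*

Both constructions use $n$ similar robots, with $n$ large. Their working actions have types $\mathsf x$, $\mathsf y$ or $\mathsf z$. For a set of actions, let $x,y,z\in[0,1]$ be the numbers of actions of each type, divided by $n$.

The reward will be a function $\Phi$ of these counts with Lipschitz partial derivatives. A marginal contribution is the integral of a partial derivative along a segment. So the reward is submodular if every partial derivative is non-increasing in every variable.

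Under any beliefs, each count has variance $O(1/n)$. Hence $ng_a$ equals the corresponding partial derivative at the mean counts, up to an error $O(n^{-1/2})$ that is uniform in the beliefs.

### 7.1. Monotone rewards

Each robot has one action of each type. The prior puts $1-\theta$ on $\mathsf z$ and $\theta$ on the idle action. Define

$$h(0)=0,\qquad h'(y)=\max\Big\{\frac{1-\theta}2+\theta e^{-y},\ \frac12\Big\},\qquad
\psi(v)=\begin{cases}v,&v\le\frac12,\\ 1-\frac12e^{1-2v},&v\ge\frac12.\end{cases}$$

Both functions are increasing and concave, with Lipschitz derivatives. With $v=h(y)+z/2$, let

$$\Phi(x,y,z)=1-(1-x)\big(1-\psi(v)\big)+\varepsilon y.$$

Its partial derivatives are

$$\Phi_x=1-\psi(v),\qquad \Phi_y=(1-x)\psi'(v)h'(y)+\varepsilon,\qquad \Phi_z=\tfrac12(1-x)\psi'(v).$$

They are non-negative and non-increasing in every variable, so the reward is monotone and submodular. If all robots choose $\mathsf x$, the reward is $1$.

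Suppose that only $\mathsf y$ has been announced so far. In any view, the mean counts are then $(0,\,w,\,(1-\theta)(1-w))$ for some $w\in[0,1]$. At this point

$$v=\begin{cases}\frac{1-\theta}2+\theta(1-e^{-w})\le\frac12,&w\le\ln2,\\[3pt] \frac12+\frac\theta2(w-\ln2),&w\ge\ln2.\end{cases}$$

In both cases substitution gives $\psi'(v)h'(w)=1-\psi(v)$. Since $h'\ge1/2$, it follows that

$$\Phi_y\ge\max\{\Phi_x,\Phi_z,0\}+\varepsilon.$$

For large $n$, action $\mathsf y$ is therefore the unique best response. By induction it is announced for ever. The case $w=1$ shows that this joint action is a strict equilibrium, with reward

$$1-\tfrac12e^{-\theta(1-\ln2)}+\varepsilon=\rho(\theta)+\varepsilon.$$

### 7.2. Non-negative rewards

The $n$ robots have actions $\mathsf x$ and $\mathsf y$, and their prior is fully idle. One further robot, placed first in the order, has a single working action with prior probability $1-\theta$. Let $k\in\{0,1\}$ be the indicator of that action. Define

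$$H(y)=\begin{cases}\theta(2-y-2e^{-y}),&y\le\ln2,\\ \theta(1-\ln2),&y\ge\ln2,\end{cases}
\qquad \Phi=(1-x)H(y)+x(1-k)+\varepsilon(y+k).$$

The function $H$ is non-negative, non-decreasing and concave, and it satisfies

$$H'(y)=\max\{\theta(1-y)-H(y),\ 0\}.$$

The reward is non-negative. It is submodular because

$$\Phi_x=1-k-H(y),\qquad \Phi_y=(1-x)H'(y)+\varepsilon,\qquad \Phi_k=\varepsilon-x$$

are non-increasing in every variable. The joint action with $x=1$ and $y=k=0$ has reward $1$.

Suppose that so far the extra robot has always worked and the others have announced $\mathsf y$. The extra robot believes that $x=0$, so its contribution is $\varepsilon>0$ and it works again.

In the view of any other robot, let $w$ be the mean of $y$. The extra robot comes first, so the mean of $1-k$ is at most $\theta(1-w)$. As $\Phi_x$ is affine in $k$,

$$ng_{\mathsf x}\le H'(w)+O(n^{-1/2}),\qquad ng_{\mathsf y}=H'(w)+\varepsilon+O(n^{-1/2}).$$

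For large $n$, action $\mathsf y$ is again the unique best response, including at $w=1$. The resulting strict equilibrium has reward $\theta(1-\ln2)+2\varepsilon$. This completes the proof of Theorem 3. ∎

In both scenarios the best responses have a uniform strict margin. They survive small perturbations of the rewards, so restricting to generic games does not improve the curves.

### 7.3. Forecasters that do not single out the idle action

Call a forecaster *neutral* if it gives equal probability to all actions of a robot, the idle one included, that the robot has never announced. Fictitious play with a uniform prior is neutral. So is the EKF of [12] started with mean zero and identity covariance, for every realisation of its scalar variance perturbations. This is because its equations commute with permutations of the actions.

**Corollary 1.** *For every $K\ge3$ there is a monotone submodular game with $K$ working actions per robot in which best responses to any neutral forecasters earn at most $1/2+2/K$ of the optimum in every round.*

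*Proof.* Use Section 7.1 with $\theta=0$ and $\varepsilon=2/K$. Replace each action $\mathsf z$ by $K-2$ copies, and count a robot towards $z$ if at least one of its copies is present. The reward stays monotone and submodular.

While only $\mathsf y$ has been announced, a neutral forecaster gives at most $1/K$ to $\mathsf x$ and at most $1/K$ to the idle action. The mean counts then satisfy $x\le1/K$ and $1-2/K\le y+z\le1$. Hence

$$\Phi_x\le\frac12+\frac1K,\qquad \Phi_z\le\frac12,\qquad \Phi_y\ge\frac12+\frac3{2K}.$$

For large $n$ all robots announce $\mathsf y$ for ever, and the reward is $1/2+2/K$. ∎

The uniform prior is $\theta$-idle with $\theta=1/(K+1)$. By Theorem 2 and Corollary 1, its worst-case efficiency for monotone rewards, as $W\to\infty$, is $1/2+\Theta(1/K)$.

## 8. Conclusions

The worst-case efficiency of patient fictitious play in submodular teams is determined by the prior probability of idleness. For monotone rewards the loss is $(1/2)^{1-\theta}(1/e)^{\theta}$, a weighted geometric mean of the loss of the worst equilibrium and that of the best efficient algorithm. For non-monotone rewards an idle prior turns a guarantee of zero into $1-\ln2$, although purpose-built algorithms do better there [13].

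The guarantees assume common beliefs and the linear update (2), so they do not cover a non-linear filter with an idle prior. We bound the time needed to reach a good joint action, but not the time needed to settle on an exact equilibrium. We also do not know whether the factor $n$ in Theorem 1(b) is necessary.

## Appendix A. Proof of Proposition 1

**(a)** By (3) and $G^i\ge0$,

$$\langle g^i(\sigma_{t,i}),\sigma^i_{t-1}\rangle\le\pi_{t-1}\langle g^i(\sigma_{t,i}),\sigma_0^i\rangle+(1-\pi_{t-1})G^i(\sigma_{t,i}).$$

Summing over $i$ gives the claim.

**(b)** The first bound follows from $|\sigma_0^i|\le1-\theta$ and $G^i\ge0$. For the second, define for $i=1,\dots,n+1$

$$\nu_i=(\pi_t\sigma_0^1,\dots,\pi_t\sigma_0^{i-1},\ \pi_{t-1}\sigma_0^i,\dots,\pi_{t-1}\sigma_0^n).$$

By (3), $\nu_i\le\sigma_{t,i}$ for $i\le n$ under both protocols. By (S1) and (1),

$$\delta_t\langle g^i(\sigma_{t,i}),\sigma_0^i\rangle\le\delta_t\langle g^i(\nu_i),\sigma_0^i\rangle=F(\nu_i)-F(\nu_{i+1}).$$

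The sum over $i$ telescopes to $\varphi(\pi_{t-1})-\varphi(\pi_t)$.

**(c)** Draw a joint action $X$ from $\sigma_{t-1}$. Independently, form a set $J$ of robots by including each with probability $\gamma_t$, independently of the others. Obtain $Y$ from $X$ by replacing the action of every $j\in J$ with $s^j_t$. Then $Y$ has law $\sigma_t$. Put $U=X\cup Y$.

By submodularity, $r(U)\le r(Y)+r(X)-r(X\cap Y)$. Applying (S2) conditionally on $X$ gives $\mathbb E\,r(X\cap Y)\ge(1-\gamma_t)F(\sigma_{t-1})$. Therefore

$$\mathbb E\,r(U)\le F(\sigma_t)+\gamma_t. \tag{A.1}$$

Let $O$ be an optimal joint action, and let $a\in O\cap S^i$. Form a set $X_i$ of actions of the robots other than $i$ as follows. Use $Y$ for the robots already updated in the view $\sigma_{t,i}$, and use $X$ for the rest. Then $X_i\subseteq U$, the set $X_i$ has law $\sigma_{t,i}^{-i}$, and it is independent of the event $\{a\in U\}$. Hence

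$$\mathbb E\,r(a\mid U)\le\mathbb E\big[\mathbf 1_{a\notin U}\,r(a\mid X_i)\big]=\Pr(a\notin U)\,g_a(\sigma_{t,i})\le G^i(\sigma_{t,i}).$$

Summing over $a\in O$ and using submodularity,

$$G_t\ge\mathbb E\,r(O\cup U)-\mathbb E\,r(U). \tag{A.2}$$

If $r$ is monotone, then $r(O\cup U)\ge1$. In general, a robot contributes nothing to $U$ when it is idle in $X$ and lies outside $J$. This has probability at least $\theta\pi_{t-1}(1-\gamma_t)=\theta\pi_t$. So (S2) gives $\mathbb E\,r(O\cup U)\ge\theta\pi_t$.

In both classes, therefore, $\mathbb E\,r(O\cup U)\ge b(w_t)$. With (A.1) and (A.2) this proves (c).

**(d)** Under play in turns, beliefs change one robot at a time. By (1), the increments of $F$ add up to $\gamma_tD_t$.

For simultaneous play, take $X$, $J$ and $Y$ as above and split $\mathbb E[r(Y)-r(X)]$ according to $|J|$. The event $|J|=0$ contributes nothing. The event $|J|=1$ contributes

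$$\gamma_t(1-\gamma_t)^{n-1}D_t\ge\gamma_t(1-n\gamma_t)D_t.$$

Given $X$ and $|J|=m\ge2$, each robot lies in $J$ with probability $m/n$. By (S2), the conditional expectation of $r(Y)-r(X)$ is at least $-2m/n$. These events together contribute at least

$$-\frac2n\,\mathbb E\big[|J|(|J|-1)\big]\ge-2n\gamma_t^2.\qquad\blacksquare$$

## Appendix B. Proof of Proposition 2

Submodularity is not used in this appendix.

### B.1. Limit points under play in turns with classical gains

The function

$$D(\sigma)=\sum_i\big(G^i(\sigma)-\langle g^i(\sigma),\sigma^i\rangle\big)$$

is Lipschitz and non-negative, and it vanishes exactly at equilibria. Views differ from $\sigma_t$ by $O(\gamma_t)$, so $D_t=D(\sigma_t)+O(\gamma_t)$. Since $F$ is bounded and $\sum\gamma_t^2<\infty$, the identity in Proposition 1(d) gives $\sum_t\gamma_tD(\sigma_t)<\infty$.

The value $D(\sigma_t)$ changes by $O(\gamma_t)$ per round. If it exceeded some $2c>0$ infinitely often, it would stay above $c$ on infinitely many disjoint blocks of rounds, each with total gain bounded below. The series would then diverge. Hence $D(\sigma_t)\to0$, and every limit point is an equilibrium.

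### B.2. Generic games

For a profile $\sigma$ and a joint action $s$, define

$$Q_\sigma(s)=\sum_{j<k}F(s^j,s^k,\sigma^{-jk}).$$

We claim that almost every reward table has the following properties.

1. There are no ties.
2. There are finitely many equilibria.
3. If $\sigma$ is an equilibrium and $a\ne a'$ are best responses of robot $i$ to it, then $Q_\sigma(a',s^{-i})\ne Q_\sigma(a,s^{-i})$ for every $s^{-i}$.

Property 1 is clear. For the others, give the idle action its own coordinate and unit vector, so that strategies are probability vectors. Let $N$ be the number of joint actions. Fix the supports of the strategies, and let $m$ be the dimension of the corresponding open face.

For $\sigma$ in this face, split robot $j$'s coordinate space into the line through $\sigma^j$ and the subspace of vectors with sum zero. Linear functionals of the reward table are tensors. The splitting grades them by their number of sum-zero factors.

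At an equilibrium, each robot is indifferent among the actions in its support. These conditions are $m$ linearly independent functionals of degree one, of the form $(e_c-e_{c'})\otimes\sigma^{-j}$. The pairs (table, $\sigma$) that satisfy them form a semialgebraic set of dimension $(N-m)+m=N$. Its fibre over almost every table is therefore finite [25]. This proves property 2.

If $a$ and $a'$ are both best responses, then $Q_\sigma(a',s^{-i})-Q_\sigma(a,s^{-i})$ is the value of the functional

$$(e_{a'}-e_a)\otimes\sum_{j\ne i}(e_{s^j}-\sigma^j)\otimes\sigma^{-ij}.$$

This functional has degree two, and its terms lie in different direct summands. It is therefore non-zero unless $\sigma^{-i}=s^{-i}$, a case excluded by property 1. So it is independent of the $m$ indifference functionals. The pairs at which all $m+1$ functionals vanish form a set of dimension at most $N-1$, whose projection to the tables has measure zero. There are finitely many choices of supports, $i$, $a$, $a'$ and $s$, so property 3 follows.

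### B.3. Part (a)

We localise the two-player improvement principle of [22, 26] at the limit of the beliefs. The steps of $\sigma_t$ tend to zero, so its set of limit points is connected. By B.1 and property 2, $\sigma_t$ converges to an equilibrium $\sigma$. From some round on, only best responses to $\sigma$ are announced.

Suppose robot $i$ announces $a$ in a late round $t$, and $a'\ne a$ in round $t+1$. Put

$$d(\nu)=F(a',\nu^{-i})-F(a,\nu^{-i}).$$

Then $d(\sigma)=0$ and $d(\sigma_{t,i})\le0\le d(\sigma_{t+1,i})$.

Between these two views every other robot $j$ has made exactly one announcement $s^j$, with gain $\gamma_t(1+o(1))$. Since $d$ is affine in each robot's strategy, a first-order expansion gives

$$0\le\frac{d(\sigma_{t+1,i})-d(\sigma_{t,i})}{\gamma_t}=\sum_{j\ne i}d(s^j,\sigma^{-j})+o(1)=Q_\sigma(a',s^{-i})-Q_\sigma(a,s^{-i})+o(1).$$

By property 3, the difference on the right takes finitely many values, all non-zero. It is therefore positive for large $t$.

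Thus every late switch strictly increases $Q_\sigma$ at the profile of most recent announcements. So there are only finitely many switches. The final profile is the limit of the beliefs and hence an equilibrium. It is strict by property 1.

### B.4. Parts (b) and (c)

If $\gamma_t\to1$, each view is within $o(1)$ of the most recent announcements. In a game without ties, each robot eventually announces its unique best response to those announcements. Every switch then raises $r$, so play settles.

In (c), the Borel–Cantelli lemmas give two almost sure facts. Every robot draws gain $1$ infinitely often, and two robots do so in the same round only finitely often. Hence the beliefs eventually form a pure profile in which one robot at a time is moved to its unique best response. Each change raises $r$, so the profile becomes constant. Every robot is still updated infinitely often, so this profile is a strict equilibrium, and it is announced from then on. ∎
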